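\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\loc}{\mathcal{C}}
\newcommand{\dom}{\mathcal{S}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\tS}{\tilde\Sigma}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\MDI}{MDI}
\DeclareMathOperator{\Imag}{Im}

\title{Sharp thresholds for separating non-stationary random fields\\ from a single realization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial non-stationary source separation recovers uncorrelated latent fields by jointly diagonalizing local covariance matrices of sub-domains. Muehlmann, Bachoc and Nordhausen showed that the population version of this method is identifiable exactly when these matrices distinguish every two latent fields. We determine how large the differences have to be when only one realization is observed. For $n$ locations, $m$ local covariance matrices and differences of size $\delta$, the minimax error is of order $1/(\sqrt n\delta)+m/(n\delta^2)$ for uncorrelated fields under a fourth moment bound. For Gaussian fields it is of order $1/(\sqrt n\delta)+\sqrt m/(n\delta^2)$. Both rates are capped at one, and no stationarity is assumed, not even within sub-domains. One affine equivariant estimator attains both rates, whereas the original estimator can converge to the worst possible solution although its identifiability condition holds. We also prove an oracle inequality for combining several partitions and kernels. For Gaussian fields it yields an estimator that needs no partition and is optimal, up to an iterated logarithmic factor, for arbitrary non-stationary covariances with polynomial decay.
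\end{abstract}

\section{Introduction}\label{sec:intro}

A multivariate spatial dataset usually consists of one realization of a $p$-variate random field $x(s)$ at $n$ locations in $\R^d$. Modeling all its cross-covariance functions is hard, in particular when they change over the domain. Spatial blind source separation \cite{NOFR,BGNRV} avoids this task by writing $x(s)$ as a linear mixture of uncorrelated stationary fields, which can then be modeled one at a time.

Muehlmann, Bachoc and Nordhausen \cite{MBN} removed the stationarity assumption, building on methods for time series \cite{CCB}; see also \cite{PC}. Their most general method, SNSS.sjd, splits the domain into $K$ parts and jointly diagonalizes the local covariance matrices of all parts for a set of kernels. Their main result \cite[Proposition 3]{MBN} says that this functional is affine equivariant, and that it is identifiable if and only if every two latent fields differ in one of these matrices. The result concerns expectations. It does not say how large the differences must be, or how fine the partition may be, when the matrices are computed from data. A fine partition is needed to see irregular non-stationarity, but it makes every single matrix noisy.

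Sampling theory is available in related settings. For stationary fields and a fixed number of kernels, \cite{BGNRV} prove asymptotic normality and \cite{ZHY} give rates for growing $p$. The closest work is \cite{BMNV}, which proves consistency and asymptotic normality for the joint diagonalization of block covariance matrices of Gaussian time series. It assumes finite range dependence, a fixed block length, and variances that differ by a fixed amount on a positive fraction of the blocks. Recently, \cite{Bi} obtained minimax rates for growing $p$ when each of $K$ environments provides independent and identically distributed Gaussian observations. They remove the bias of squared covariance estimates by splitting these replicates, which a general non-stationary field does not provide.

The goal of this paper is a sharp sample version of \cite[Proposition 3]{MBN} for fixed $p$. Suppose that $m$ local covariance matrices separate the latent fields by an amount $\delta$, in a sense defined below. We show that uniformly consistent separation is possible if and only if
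\[
\frac{n\delta^2}{m}\to\infty\quad\text{(uncorrelated fields)},\qquad
\frac{n\delta^2}{\sqrt m}\to\infty\quad\text{(Gaussian fields)},
\]
and we find the minimax rate in both cases. In the Gaussian case $m$ may be much larger than $n$. Every pair of nearby locations can then be given a matrix of its own, and no partition is needed.

Several ingredients are borrowed. Thresholds of the form $\sqrt m$ are familiar from nonparametric testing \cite{IS}, and \cite{BZ} derive them for testing a covariance matrix from repeated observations. Products of squared signals at nearby time points were used as a separation criterion in \cite{Hyv}. For block covariance matrices, the fourth moment term that we exploit already appears in the asymptotic covariance of \cite{BMNV}. The proofs use Wick expansions \cite{Jan}, weights on a list of models as in \cite{BBM}, and the method of two priors \cite{Tsy}.

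Section~\ref{sec:model} states the model and shows that population identifiability does not make SNSS.sjd consistent. Section~\ref{sec:methods} introduces the estimator and its error bound, Proposition~\ref{prop:upper}. Section~\ref{sec:opt} gives the matching lower bound, Proposition~\ref{prop:lower}. These two propositions are the main results. Section~\ref{sec:free} treats separation without a partition and Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\section{The non-stationary model observed once}\label{sec:model}

Let $\loc\subset\R^d$ be a deterministic set of $n$ locations and let $p\ge2$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product.

\begin{defn}[SNSS model \cite{MBN}]\label{def:model}
The observations are $x(s)=Az(s)+\mu$, $s\in\loc$, where $A$ is an invertible $p\times p$ matrix and $\mu\in\R^p$. The latent fields $z_1,\dots,z_p$ have mean zero and positive variances, and $\Cov(z_i(s),z_j(t))=0$ for all $s,t$ and $i\ne j$.
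\end{defn}

We regard $z_i$ as a vector in $\R^n$ with covariance matrix $\Sigma_i$. The scales can be absorbed in $A$, so we set $\tr\Sigma_i=n$. For a constant $\kappa$ we work under one of two assumptions.
\begin{description}
\item[(M)] $\|\Sigma_i\|\le\kappa$ and $\Var(z_i^\top Fz_j)\le2\kappa^2\|F\|_F^2$ for all $i,j$ and all symmetric $F$.
\item[(G)] $\|\Sigma_i\|\le\kappa$ for all $i$, and $z$ is Gaussian.
\end{description}
Assumption (G) implies (M). Assumption (M) also holds, for some $\kappa$, when the covariances and joint fourth cumulants are uniformly absolutely summable, and it does not require independence. Neither assumption imposes any smoothness on $\Sigma_i(s,t)$.

Let $\bar x$ be the sample mean and $\hat M$ the sample covariance matrix with divisor $n$. Let $\hat X$ be the $p\times n$ matrix with columns $\hat x(s)=\hat M^{-1/2}(x(s)-\bar x)$. Take a partition $\dom_1,\dots,\dom_K$ of $\loc$ into non-empty sets and kernels $f_1,\dots,f_L$. The SNSS.sjd estimator is $U\hat M^{-1/2}$, where the orthogonal matrix $U$ maximizes the sum of the squared diagonal entries of all matrices
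\[
U\Big(\frac1{|\dom_k|}\sum_{s,t\in\dom_k}f_l(s-t)\hat x(s)\hat x(t)^\top\Big)U^\top .
\]
With the single kernel $f_0(h)=1\{h=0\}$ it is called SNSS.jd. In our notation, the identifiability condition of \cite[Proposition 3]{MBN} is
\begin{equation}\label{eq:pop}
\text{for all $i\ne j$ there are $k,l$ with}\quad\sum_{s,t\in\dom_k}f_l(s-t)(\Sigma_i-\Sigma_j)(s,t)\ne0 .
\end{equation}
As in \cite{MBN}, the error of an estimator $\hat W$ is its minimum distance index \cite{INOO},
\[
\MDI(\hat WA)=(p-1)^{-1/2}\inf_J\|J\hat WA-I_p\|_F\in[0,1],
\]
where $J$ has exactly one non-zero entry in each row and column.

Even a uniform version of \eqref{eq:pop} does not guarantee consistency.

\begin{prop}\label{prop:fail}
Let $p=d=2$ and $\loc=\{1,\dots,N\}^2$ with $N$ even. Use the partition into $2\times2$ squares, the kernel $f_0$ and the ring kernel $1\{0<\|h\|\le1\}$. There are fields satisfying (G) with $\kappa=2$ such that
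\begin{description}
\item[(1)] in every square the latent local covariance matrix of the ring kernel is $\diag(1/5,-1/5)$,
\item[(2)] the MDI of the SNSS.sjd estimator tends to $1$ in probability as $N\to\infty$.
\end{description}
\end{prop}

The cause is the following identity, valid for $y\sim N(0,\Sigma)$ and symmetric $P$:
\begin{equation}\label{eq:iss}
\E(y^\top Py)^2=\langle P,\Sigma\rangle^2+2\tr(P\Sigma P\Sigma).
\end{equation}
The population criterion sees only the first term. With many small sub-domains the second one matters too, and at $\Sigma_i-\Sigma_j$ it can be negative. We shall choose weights for which it is never negative.

\section{Three weighting schemes and their combination}\label{sec:methods}

A \emph{scheme} $e$ consists of a finite list $\PP_e$ of symmetric $n\times n$ matrices, a size $m_e$ and a seminorm $\delta_e$ on symmetric matrices. The matrices to be diagonalized are $\hat XP\hat X^\top$, $P\in\PP_e$. The number $\delta_e(\Sigma_i-\Sigma_j)$ measures how well the scheme separates fields $i$ and $j$. All schemes below satisfy $1\le m_e\le n^2$ and $\delta_e(D)\le\|D\|_F/\sqrt n$.

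\subsection{An arbitrary partition and kernel}

\begin{defn}[Type I]
Take any partition $\dom_1,\dots,\dom_K$ and any kernel $f$. Let $F_k$ have entries $(f(s-t)+f(t-s))1\{s,t\in\dom_k\}$, rescaled to $\|F_k\|_F=1$ unless it is zero. Write $F_k=F_k^+-F_k^-$ for its decomposition into positive and negative spectral parts. Then
\[
\PP_e=(F_k^+,F_k^-)_{k\le K},\qquad m_e=K,\qquad\delta_e(D)^2=\frac1n\sum_k\langle F_k,D\rangle^2 .
\]
\end{defn}

With one such scheme for each kernel $f_l$, condition \eqref{eq:pop} says precisely that $\min_{i\ne j}\max_e\delta_e(\Sigma_i-\Sigma_j)>0$.

\subsection{Many lags on a lattice}

The next two types use the triangular function $w_r(h)=\prod_{j=1}^d(1-|h_j|/(2r))_+$. It is positive definite on $\R^d$ and is at least $2^{-d}$ for $\|h\|_\infty<r$.

\begin{defn}[Type II]
Let $\loc=\{1,\dots,N\}^d$ be partitioned into $K$ cubes $\dom_k$ of side $b$, and let the integer $r$ divide $b$. For $h\in\Z^d$ define the symmetric matrix $F_{kh}$ by $\langle F_{kh},D\rangle=\sum_{s:\,s,s+h\in\dom_k}D(s,s+h)$ for symmetric $D$. Then
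\[
\PP_e=\big((w_r(h)/b^d)^{1/2}F_{kh}\big)_{k\le K,\,\|h\|_\infty<2r},\quad m_e=Kr^d,\quad
\delta_e(D)^2=\frac1{nb^d}\sum_k\sum_{\|h\|_\infty<r}\langle F_{kh},D\rangle^2 .
\]
\end{defn}

Every lag acts here as a kernel, so $m_e$ is of the order of $KL$. Differences that are small at each lag are added up.

\subsection{No partition}

\begin{defn}[Type III]
Let $\loc$ and $r>0$ be arbitrary, and let $\nu_r=\max_{s\in\loc}|\{t\in\loc:\|s-t\|_\infty<r\}|$. Write $(w_r(s-t))_{s,t\in\loc}=\sum_{k\le n}\chi_k\chi_k^\top$ with $\chi_k\in\R^n$. Then
\[
\PP_e=(\diag(\chi_k))_{k\le n},\qquad m_e=n\nu_r,\qquad\delta_e(D)^2=\frac1n\sum_{\|s-t\|_\infty<r}D(s,t)^2 .
\]
\end{defn}

In this seminorm nothing is averaged before squaring. It dominates the seminorm of every type I scheme whose kernel vanishes for $\|h\|_\infty\ge r$, whatever the partition.

\subsection{The estimator}

For $u\in\mathbb C^p$, and for an orthogonal matrix $U$ with rows $u_1^\top,\dots,u_p^\top$, put
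\[
Q_e(u)=\sum_{P\in\PP_e}(u^\top\hat XP\hat X^\top u)^2,\qquad\Phi_e(U)=\sum_{k=1}^pQ_e(u_k).
\]
No complex conjugates are taken. The function $\Phi_e$ is the usual joint diagonalization criterion. For type III one has simply $Q_e(u)=\sum_{s,t}w_r(s-t)(u^\top\hat x(s))^2(u^\top\hat x(t))^2$.

Different pairs of fields may be separated best by different schemes. We therefore allow a finite list of schemes, with weights $\zeta_e\ge1$ and effective sizes $m_e^*$ as follows.
\begin{itemize}
\item Under (M), the schemes have type I or II, $\sum_e\zeta_e^{-2}\le1$ and $m_e^*=m_e$.
\item Under (G), all types are allowed, $\sum_e\exp(-\zeta_e)\le1$ and $m_e^*=\sqrt{m_e}$.
\end{itemize}

\begin{defn}[Combined estimator]\label{def:est}
Put $\lambda_e=\max\{1,m_e/n\}$, $\alpha_e=\zeta_e\sqrt{\lambda_e}$, $\beta_e=\zeta_e^2m_e^*$ and
\[
\Psi_e(U)=\frac{\max_V\Phi_e(V)-\Phi_e(U)}{\beta_e}
+\max_{k\ne l}\frac{|\Imag Q_e(u_k+\ii u_l)|}{\alpha_e|Q_e(u_k+\ii u_l)|^{1/2}+\beta_e},
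\]
where $U$ and $V$ are orthogonal. The combined estimator is $\hat W=\hat U\hat M^{-1/2}$, where $\hat U$ is any minimizer of $\max_e\Psi_e$. If $\hat M$ is singular we set $\hat W=I_p$.
\end{defn}

The number $\Imag Q_e(u_k+\ii u_l)$ is the derivative of $\Phi_e$ along the rotation of rows $k$ and $l$. So $\hat U$ is asked to be nearly maximal and nearly critical for all criteria at once. For a list with one scheme, $\Psi_e$ vanishes exactly at the maximizers of $\Phi_e$. The estimator is then an ordinary joint diagonalizer, and it is the same under (M) and (G). In no case does it use $\kappa$ or the separations.

The rate function is
\[
\psi(m^*,\delta)=\min\Big\{1,\ \frac1{\sqrt n\,\delta}+\frac{m^*}{n\delta^2}\Big\},\qquad\psi(m^*,0)=1.
\]

\begin{prop}\label{prop:upper}
Assume (M) or (G), with a corresponding list of schemes.
\begin{description}
\item[(1)] For every $\gamma\in(0,1)$ there is a constant $C$, depending only on $p,d,\kappa,\gamma$, such that with probability at least $1-\gamma$
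\[
\MDI(\hat WA)\le C\max_{i\ne j}\ \min_e\ \psi\Big(m_e^*,\frac{\delta_e(\Sigma_i-\Sigma_j)}{\zeta_e}\Big).
\]
\item[(2)] The estimator is affine equivariant. If $\hat M$ and $B$ are invertible and $x(s)$ is replaced by $Bx(s)+\mu'$, then the set of solutions $\hat W$ is replaced by the set of matrices $\hat WB^{-1}$.
\end{description}
\end{prop}

The maximum and the minimum in part (1) are the quantitative form of ``for all $i\ne j$ there are $k,l$'' in \eqref{eq:pop}. The constant does not depend on $n$, the locations, the partitions or the kernels. In the example of Proposition~\ref{prop:fail}, the type I scheme of the ring kernel has $m_e=n/4$ and a fixed positive separation, so its error is of order $n^{-1/2}$.

\section{Optimality of the rates}\label{sec:opt}

The lower bound needs a scheme that is not very unbalanced.

\begin{defn}[Regular scheme]
Let $0<\eta\le1$. A scheme is $\eta$-regular in the following cases.
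\begin{description}
\item[(I)] $K\ge2$, every $\dom_k$ has $n/K$ locations, and $0<\|F_k\|^2\le K/(\eta n)$.
\item[(II)] $m_e\ge2$.
\item[(III)] At least $\eta n$ locations can be split into groups of one even size, not less than $\eta\nu_r$, with $\|s-t\|_\infty<r$ inside each group.
\end{description}
\end{defn}

For instance, the kernel $f_0$ with $K\ge2$ sub-domains of equal size is $1$-regular for any locations.

\begin{prop}\label{prop:lower}
Let $\kappa\ge3$, let $e$ be an $\eta$-regular scheme of any type, and fix (M) or (G). Let $m_e^*$ equal $m_e$ or $\sqrt{m_e}$ accordingly. There is $c>0$, depending only on $p,d,\eta$, such that the following holds for $0<\delta\le c$. For every estimator $\tilde W$ there is an SNSS model that satisfies the fixed assumption, has $\min_{i\ne j}\delta_e(\Sigma_i-\Sigma_j)\ge\delta$, and gives
\[
\Pr\big(\MDI(\tilde WA)\ge c\,\psi(m_e^*,\delta)\big)\ge1/4 .
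\]
\end{prop}

Proposition~\ref{prop:upper} with one scheme and $\zeta_e=1$ gives the matching upper bound. For type III under (M) no upper bound is needed, since then $\psi=1$. Hence $\psi(m_e^*,\delta)$ is the minimax rate in probability in all six cases. Along a sequence of $\eta$-regular schemes with $\delta=\delta_n\le c$, a uniformly consistent estimator exists if and only if $n\delta^2/m_e^*\to\infty$. Table~\ref{tab} lists these conditions.

\begin{table}[ht]
\centering
\caption{Necessary and sufficient conditions for uniformly consistent separation.}\label{tab}
\begin{tabular}{lcc}
\toprule
Scheme & Assumption (M) & Assumption (G)\\
\midrule
I: $K$ sub-domains, one kernel & $\delta^2\gg K/n$ & $\delta^2\gg\sqrt K/n$\\
II: $K$ cubes, lags below $r$ & $\delta^2\gg Kr^d/n$ & $\delta^2\gg\sqrt{Kr^d}/n$\\
III: all pairs closer than $r$ & impossible & $\delta^2\gg\sqrt{\nu_r/n}$\\
\bottomrule
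\end{tabular}
\end{table}

For equal sub-domains, SNSS.jd coincides with the type I estimator for $f_0$. It is therefore rate optimal for that scheme under both assumptions and for every $K\ge2$.

\section{Separation without a partition}\label{sec:free}

If $\Sigma_i=\Sigma_j$, a rotation of the Gaussian fields $z_i$ and $z_j$ does not change their law. So no method can do without the condition $\Sigma_i\ne\Sigma_j$. We now show that a quantitative form of this condition is enough, provided that the covariances decay with distance.

The \emph{partition-free estimator} is the combined estimator under (G) for the type III schemes with $r=2^j$ and weights $2\log(j+2)$, $0\le j\le j_0$. Here $j_0\geq0$ is the first integer such that $2^{j_0}$ exceeds the diameter of $\loc$. For $a>0$ and $0<\delta\le1$, let $\mathcal M(a,\delta)$ be the class of models satisfying (G) and
\[
\frac1n\sum_{\|s-t\|_\infty\ge u}\Sigma_i(s,t)^2\le\kappa^2u^{-2a}\quad(u\ge1,\ i\le p),\qquad
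\frac1n\|\Sigma_i-\Sigma_j\|_F^2\ge\delta^2\quad(i\ne j).
\]

\begin{prop}\label{prop:free}
Put $\varphi=\min\{1,n^{-1/2}\delta^{-2-d/(2a)}\}$.
\begin{description}
\item[(1)] Let $\|s-t\|_\infty\ge1$ for distinct locations. For each model in $\mathcal M(a,\delta)$, the partition-free estimator satisfies
\[
\MDI(\hat WA)\le C(\log\log(16/\delta))^2\varphi
\]
with probability at least $1-\gamma$, where $C=C(p,d,\kappa,\gamma,a)$. One type III scheme chosen from $a,\delta,\kappa$ achieves $C\varphi$.
\item[(2)] Let $\loc=\{1,\dots,N\}^d$ with $N\ge2$, and let $\kappa\ge3$. There is $c=c(p,d,a)>0$ such that, for $\delta\le c$, every estimator has MDI at least $c\varphi$ with probability at least $1/4$ for some model in $\mathcal M(a,\delta)$.
\end{description}
\end{prop}

The critical separation is thus $\delta\asymp n^{-a/(4a+d)}$. For fixed $\delta$ the partition-free estimator is $\sqrt n$-consistent. This holds even if all variances are equal and the correlations change erratically from each pair of locations to the next.

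\section{Conclusion}\label{sec:concl}

We have replaced the population condition of \cite{MBN} by conditions that are necessary and sufficient for separation from one realization, and we have found the minimax rates. For merely uncorrelated fields the cost of $m$ local covariance matrices is linear in $m$. For Gaussian fields it is $\sqrt m$, and this gain allows one to dispense with the partition.

Some questions remain open. Our constants depend on $p$, and we have not derived limiting distributions. We do not know whether the iterated logarithm in Proposition~\ref{prop:free} is needed. Finally, the combined estimator is defined by global optimization over the orthogonal group, as is SNSS.sjd. We have not studied algorithms for it or its numerical performance.

\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop:fail}}

Take $A=I_2$ and $\mu=0$. On one square, the ring kernel gives the adjacency matrix $F$ of a $4$-cycle. Let $E$ be the diagonal matrix of chessboard signs. Then $EF=-FE$, $\tr F^2=8$ and $\tr F^4=32$. Put $D=E/2+F/10$, so that $\tr D=0$ and $\|D\|\le0.7$. Let the two Gaussian fields be independent, and independent across squares, with covariance matrices $I_4+D$ and $I_4-D$ on each square. Part (1) follows from $\langle F,I_4\pm D\rangle/4=\pm1/5$.

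Let $g(\Sigma)$ be the sum of the right side of \eqref{eq:iss} over $P\in\{I_4,F\}$. This is a quadratic form in $\Sigma$, and
\[
g(D)=\{0+2(1+0.08)\}+\{0.64+2(-2+0.32)\}=-0.56 .
\]
Up to row signs, $U$ is a rotation by some angle $\theta$. The entries of $Uz$ then have covariance matrices $I_4\pm\cos(2\theta)D$ on each square. We have $\bar x\to0$ and $\hat M\to I_2$ in probability. The SNSS.sjd criterion divided by $K$ is a polynomial in $U$, $\bar x$ and $\hat M^{-1/2}$ whose coefficients are averages over independent and identically distributed squares. It therefore converges in probability, uniformly in $U$, to $\{g(I_4)+\cos^2(2\theta)g(D)\}/8$. Since $g(D)<0$, the maximizers satisfy $\cos(2\theta)\to0$. So all entries of the estimator tend to $2^{-1/2}$ in modulus, and its MDI tends to $1$. \qed

\subsection*{Proof of Proposition~\ref{prop:upper}}

\emph{Affine equivariance.} The transformed data have sample covariance matrix $B\hat MB^\top$, and $V=(B\hat MB^\top)^{-1/2}B\hat M^{1/2}$ is orthogonal. The standardized data become $V\hat X$, so the minimizers become $\hat UV^\top$. Finally $\hat UV^\top(B\hat MB^\top)^{-1/2}=\hat WB^{-1}$.

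\emph{Error bound.} We may now take $A=I_p$ and $\mu=0$. The positive constants $c,C$ depend only on $p,d,\kappa,\gamma$ and may change from line to line. Since $\delta_e(\Sigma_i-\Sigma_j)\le\kappa$, every value of $\psi$ in the statement is at least $cn^{-1/2}$. We may thus assume that $n$ exceeds a large constant. Note also that $\lambda_e\le\sqrt{m_e}$, so that $\alpha_e^2\le\beta_e$.

For symmetric $D,D'$ define
\[
g_e(D,D')=\sum_{P\in\PP_e}\langle P,D\rangle\langle P,D'\rangle,\qquad
g_e'(D,D')=2\sum_{P\in\PP_e}\tr(PDPD').
\]
Let $\langle\cdot,\cdot\rangle_e$ be $g_e$ under (M) and $g_e+g_e'$ under (G), and put $\|D\|_e^2=\langle D,D\rangle_e$.

\begin{lem}\label{lem:scheme}
The form $\langle\cdot,\cdot\rangle_e$ is positive semidefinite, and
\[
c\,n\,\delta_e(D)^2\le\|D\|_e^2\le C\lambda_e\|D\|_F^2,\qquad\sum_{P,P'\in\PP_e}\langle P,P'\rangle^2\le Cm_e .
\]
For types I and II also $\sum_P\|P\|_F^2\le Cm_e$.
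\end{lem}

\begin{proof}
Let $D_k$ be $D$ restricted to $\dom_k\times\dom_k$ and extended by zero.

\emph{Type I.} The matrices $F_k^\pm$ are mutually orthogonal, and $\|F_k^+\|_F^2+\|F_k^-\|_F^2\le1$. Hence $n\delta_e(D)^2/2\le g_e(D,D)\le\|D\|_F^2$ and $\sum_P\|P\|_F^2\le K$. For $P=F_k^\pm$ we have $\tr(PDPD)=\|P^{1/2}DP^{1/2}\|_F^2\in[0,\|D_k\|_F^2]$.

\emph{Type II.} The bounds on $w_r$ and the Cauchy--Schwarz inequality give $2^{-d}n\delta_e(D)^2\le g_e(D,D)\le\|D\|_F^2$. As $\|F_{kh}\|_F^2\le b^d$ and $\sum_{h\in\Z^d}w_r(h)=(2r)^d$, we have $\sum_P\|P\|_F^2\le2^dm_e$. Expanding the trace gives
\[
2\tr(F_{kh}DF_{kh}D)=\sum_{s,s'}\{D_k(s,s')D_k(s+h,s'+h)+D_k(s,s'+h)D_k(s+h,s')\}.
\]
Multiply by $w_r(h)$, sum over $h$ and put $t=s+h$. The result is
\[
\sum_{h'\in\Z^d}\sum_{s,t}w_r(s-t)\{D_k(s,s+h')D_k(t,t+h')+D_k(s,h'-s)D_k(t,h'-t)\}.
\]
The matrix $(w_r(s-t))$ is positive semidefinite with norm at most $(2r)^d$. So this sum lies in $[0,2(2r)^d\|D_k\|_F^2]$. Since $r\le b$, we get $0\le g_e'(D,D)\le2^{d+1}\|D\|_F^2$.

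For both types, $\sum_{P,P'}\langle P,P'\rangle^2=\sum_Pg_e(P,P)\le\sum_P\|P\|_F^2$.

\emph{Type III.} This type occurs only under (G). Here
\[
g_e(D,D)=\sum_{s,t}w_r(s-t)D(s,s)D(t,t),\qquad g_e'(D,D)=2\sum_{s,t}w_r(s-t)D(s,t)^2 .
\]
The set where $w_r>0$ is covered by $4^d$ half-open cubes of side $r$, and any such cube holds at most $\nu_r$ locations. So the row sums of $(w_r(s-t))$ are at most $4^d\nu_r=4^d\lambda_e$. This gives $0\le g_e(D,D)\le4^d\lambda_e\|D\|_F^2$ and $\sum_{P,P'}\langle P,P'\rangle^2=\sum_{s,t}w_r(s-t)^2\le4^dm_e$. Finally $2^{1-d}n\delta_e(D)^2\le g_e'(D,D)\le2\|D\|_F^2$.
\end{proof}

Let $H=I_n-\mathbf 1\mathbf 1^\top/n$ and $\tS_i=H\Sigma_iH$. Then $\|\tS_i-\Sigma_i\|_F\le2\kappa$. Put
\[
\Sigma(u)=\sum_iu_i^2\tS_i,\qquad\Delta_{ij}=\|\tS_i-\tS_j\|_e ,
\]
where $u_i$ are the coordinates of $u$ and the dependence of $\Delta_{ij}$ on $e$ is suppressed. Lemma~\ref{lem:scheme} gives
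\begin{equation}\label{eq:gap}
\Delta_{ij}\ge c\sqrt n\,\delta_e(\Sigma_i-\Sigma_j)-C\sqrt{\lambda_e},\qquad\|\tS_i\|_e\le C\sqrt{n\lambda_e}.
\end{equation}
We extend $\langle\cdot,\cdot\rangle_e$ bilinearly to complex matrices.

\begin{lem}\label{lem:exp}
With probability at least $1-\gamma$, we have $\|\hat M^{-1/2}-I_p\|\le Cn^{-1/2}$ and, for every $e$ and all $u\in\mathbb C^p$,
\begin{equation}\label{eq:exp}
Q_e(u)=\langle\Sigma(u),\Sigma(u)\rangle_e+\sum_iu_i^2\,u^\top T_iu+R(u).
\end{equation}
Here the $T_i$ are real symmetric matrices with $\|T_i-T_j\|\le C\alpha_e\Delta_{ij}$, and $R$ is a quartic form whose coefficients are bounded by $C\beta_e$.
\end{lem}

\begin{proof}
Put $y_i=Hz_i$ and $Y_{ij}=(y_iy_j^\top+y_jy_i^\top)/2-1\{i=j\}\tS_i$. Under either assumption, $\E\langle F,Y_{ij}\rangle^2\le2\kappa^2\|F\|_F^2$ for symmetric $F$. For $v\in\R^p$ let $y_v=\sum_iv_iy_i$ and $Y(v)=\sum_{i,j}v_iv_jY_{ij}$, so that $y_vy_v^\top=\Sigma(v)+Y(v)$. Then
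\begin{equation}\label{eq:wick}
\sum_P(y_v^\top Py_v)^2=\|\Sigma(v)\|_e^2+2\langle\Sigma(v),Y(v)\rangle_e+R_0(v)
\end{equation}
with a quartic form $R_0$.

Under (M), $R_0(v)=\sum_P\langle P,Y(v)\rangle^2$. Its coefficients have $L^1$ norm at most $C\sum_P\|P\|_F^2\le Cm_e$.

Under (G), \eqref{eq:wick} is the Wick expansion \cite[Chapter 3]{Jan}. Each coefficient of $R_0$ is a sum of at most $24$ terms
\[
\sum_{s_1,\dots,s_4}\sum_PP(s_1,s_2)P(s_3,s_4)\,{:}\,y_{i_1}(s_1)y_{i_2}(s_2)y_{i_3}(s_3)y_{i_4}(s_4)\,{:}\ .
\]
Write each $y_i$ as $\tS_i^{1/2}$ times a standard Gaussian vector. This multiplies the Frobenius norm of the tensor $\sum_PP\otimes P$ by at most $\kappa^2$. So each term has second moment at most $24\kappa^4\sum_{P,P'}\langle P,P'\rangle^2\le Cm_e$.

For fixed $D$, the functional $\langle D,\cdot\rangle_e$ equals $\langle F,\cdot\rangle$ for a symmetric $F$ with $\|F\|_F\le C\sqrt{\lambda_e}\|D\|_e$, by Lemma~\ref{lem:scheme} and Cauchy--Schwarz. Hence $\langle D,Y_{ij}\rangle_e$ has $L^2$ norm at most $C\sqrt{\lambda_e}\|D\|_e$.

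For a large constant $C_0$, consider the event that all coefficients of $R_0$ are bounded by $C_0\beta_e$ and that
\begin{equation}\label{eq:event}
|\langle D,Y_{ij}\rangle_e|\le C_0\alpha_e\|D\|_e\qquad\text{for all $i,j,k,l$ and $D\in\{\tS_k,\tS_k-\tS_l\}$}.
\end{equation}
Under (M) it fails with probability at most $C/(C_0\zeta_e^2)$, by Markov's inequality. Under (G) we use that a Gaussian polynomial $\xi$ of degree at most $k$ satisfies $\Pr(|\xi|>t\|\xi\|_{L^2})\le\exp(-c_kt^{2/k})$ for $t\ge2$ \cite[Theorem 6.7]{Jan}. With $k=2$ and $k=4$, the failure probability is at most $C\exp(-c\sqrt{C_0}\,\zeta_e)$. In both cases the sum over $e$ is below $\gamma/2$ when $C_0$ is large.

Moreover, $n\hat M_{ij}=1\{i=j\}\tr\tS_i+\langle I_n,Y_{ij}\rangle$ and $|\tr\tS_i-n|\le\kappa$. By Chebyshev's inequality, $B=\hat M^{-1/2}$ satisfies $\|B-I_p\|\le Cn^{-1/2}$ with probability at least $1-\gamma/2$.

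Assume that all these events hold. The quantity $Q_e(u)$ is \eqref{eq:wick} at $v=Bu$. Put
\[
E(u)=\Sigma(Bu)-\Sigma(u)=\sum_i\{(Bu)_i^2-u_i^2\}\tS_i .
\]
Then \eqref{eq:exp} holds as a polynomial identity with
\[
u^\top T_iu=2\langle\tS_i,E(u)+Y(Bu)\rangle_e,\qquad R(u)=\langle E(u),E(u)+2Y(Bu)\rangle_e+R_0(Bu).
\]
The coefficients of $(Bu)_i^2-u_i^2$ are bounded by $Cn^{-1/2}$. By \eqref{eq:gap}, the matrix coefficients of $E(u)$ have $\|\cdot\|_e$-norm at most $C\sqrt{\lambda_e}$. Together with \eqref{eq:event} this gives the bound on $T_i-T_j$. By \eqref{eq:gap} and \eqref{eq:event}, the coefficients of $R$ are bounded by $C(\lambda_e+n^{-1/2}\alpha_e\sqrt{n\lambda_e}+\beta_e)\le C\beta_e$.
\end{proof}

The rest of the proof is deterministic and takes place on the event of Lemma~\ref{lem:exp}. The functions $\Phi_e$ and $\Psi_e$ are invariant under row permutations. Since $|\det U|=1$, the rows of any orthogonal $U=(u_{ki})$ can be ordered so that $|u_{kk}|\ge1/p!$ for all $k$. We always use such an order, which does not depend on $e$. Put
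\[
\ell^2=\ell_e(U)^2=\sum_{k,i}u_{ki}^2\Delta_{ki}^2 .
\]

\emph{Step 1: the criterion.} The matrix $(u_{ki}^2)$ is doubly stochastic, so
\[
\sum_i\|\tS_i\|_e^2-\sum_k\|\Sigma(u_k)\|_e^2=\frac12\sum_{k,i,j}u_{ki}^2u_{kj}^2\Delta_{ij}^2\ge c\ell^2 .
\]
By orthogonality,
\[
\sum_{k,i}u_{ki}^2u_k^\top T_iu_k-\sum_i(T_i)_{ii}
=\sum_{k,i}u_{ki}^2u_k^\top(T_i-T_k)u_k+\sum_{k,i,j}u_{ki}u_{kj}(T_k-T_i)_{ij},
\]
which is at most $C\alpha_e\ell$ in modulus. Thus $\Phi_e(U)-\Phi_e(I_p)\le-c\ell^2+C\alpha_e\ell+C\beta_e$. As $\alpha_e^2\le\beta_e$, we obtain
\begin{equation}\label{eq:global}
\Phi_e(U)\le\Phi_e(I_p)-c\,\ell_e(U)^2+C\beta_e .
\end{equation}

\emph{Step 2: the derivative.} Let $k\ne l$ and $v=u_k+\ii u_l$. Then $\sum_iv_i^2=0$, so $T_i$ can be replaced by $T_i-T_k$ when \eqref{eq:exp} is evaluated at $v$. Since $|v_i|^2=u_{ki}^2+u_{li}^2$ and $\Delta_{ik}\le\Delta_{il}+\Delta_{kl}$,
\begin{equation}\label{eq:score}
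|Q_e(v)-\langle\Sigma(v),\Sigma(v)\rangle_e|\le C(\alpha_e\Delta_{kl}+\alpha_e\ell+\beta_e).
\end{equation}
For $U=I_p$ this reads $|Q_e(v)-\Delta_{kl}^2|\le C(\alpha_e\Delta_{kl}+\beta_e)$. It follows that $\Delta_{kl}\le C(|Q_e(v)|^{1/2}+\sqrt{\beta_e})$, and then that $|\Imag Q_e(v)|\le C(\alpha_e|Q_e(v)|^{1/2}+\beta_e)$. With \eqref{eq:global} we get $\Psi_e(I_p)\le C$ for all $e$. The definition of $\hat U$ and \eqref{eq:global} now give
\begin{equation}\label{eq:loc}
\Psi_e(\hat U)\le C,\qquad\ell_e(\hat U)\le C\sqrt{\beta_e}\qquad\text{for all }e .
\end{equation}

\emph{Step 3: the largest off-diagonal entry.} Take $U=\hat U$, and let $\varepsilon=|u_{kl}|$ be the largest modulus of an off-diagonal entry. Fix any $e$ and put $D=\tS_k-\tS_l$ and $\Delta=\Delta_{kl}$. Suppose first that $\Delta\ge C_1\sqrt{\beta_e}$ for a large constant $C_1$. For $v=u_k+\ii u_l$,
\[
\Sigma(v)=(D+E_1)+2\ii(-u_{kl}u_{ll}D+E_2),
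\]
where
\[
E_1=\sum_iu_{ki}^2(\tS_i-\tS_k)-\sum_iu_{li}^2(\tS_i-\tS_l),\qquad E_2=\sum_{i\ne l}u_{ki}u_{li}(\tS_i-\tS_k).
\]
We have $\|E_1\|_e\le C\ell$. Also $\|E_2\|_e\le C\varepsilon\ell$, because $|u_{li}|\le\varepsilon$ for $i\ne l$. By \eqref{eq:loc} and the choice of $C_1$,
\[
|\Imag\langle\Sigma(v),\Sigma(v)\rangle_e|\ge4\varepsilon(\Delta^2/p!-C\Delta\ell-C\ell^2)\ge c\varepsilon\Delta^2 .
\]
On the other hand, \eqref{eq:score} gives $|Q_e(v)|\le C\Delta^2$, so \eqref{eq:loc} gives $|\Imag Q_e(v)|\le C(\alpha_e\Delta+\beta_e)$. A second use of \eqref{eq:score} yields
\begin{equation}\label{eq:eps}
\varepsilon\le C(\alpha_e/\Delta+\beta_e/\Delta^2).
\end{equation}
If $\Delta<C_1\sqrt{\beta_e}$, then \eqref{eq:eps} holds because $\varepsilon\le1$.

\emph{Step 4: conclusion.} Put $\delta=\delta_e(\Sigma_k-\Sigma_l)$. If $n\delta^2\ge C_2\beta_e$ with $C_2$ large, then \eqref{eq:gap} gives $\Delta\ge c\sqrt n\delta$. As $\delta\le\kappa$,
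\[
\frac{\alpha_e}{\sqrt n\delta}\le\frac{\zeta_e}{\sqrt n\delta}+\frac{\zeta_e\sqrt{m_e}}{n\delta}\le\frac{\zeta_e}{\sqrt n\delta}+\frac{\kappa\beta_e}{n\delta^2}.
\]
Hence $\varepsilon\le C\psi(m_e^*,\delta/\zeta_e)$. If $n\delta^2<C_2\beta_e$, this bound is trivial. It thus holds for every $e$, with the same pair $k,l$. Finally, the choice $J=\diag(1/u_{11},\dots,1/u_{pp})$ shows that $\MDI(\hat U\hat M^{-1/2})\le C(\varepsilon+n^{-1/2})$. This proves part (1). \qed

\subsection*{Proof of Proposition~\ref{prop:lower}}

Write $m=m_e$. Constants, including those in $\asymp$, now depend only on $p,d,\eta$. We first find a space of perturbations that the scheme can see.

\begin{lem}\label{lem:frame}
There are integers $G,q,q'\ge1$ with $Gqq'\asymp n$ and $Gq^2\asymp m$, and orthonormal vectors $\phi_{gij},\phi'_{gij}\in\R^n$ ($g\le G$, $i\le q$, $j\le q'$), with the following property. For any $q\times q$ matrices $\Theta=(\Theta_g)_{g\le G}$, the matrices
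\[
L_\Theta=\sum_{g,i,i',j}\Theta_g(i,i')\,\phi'_{gij}\phi_{gi'j}^\top,\qquad D_\Theta=L_\Theta+L_\Theta^\top
\]
satisfy $\sqrt n\,\delta_e(D_\Theta)\ge c\|D_\Theta\|_F$. For types I and II we have $q=1$, and for type III we have $q'=1$.
\end{lem}

\begin{proof}
For type III, take the $G$ groups of size $2q$ given by regularity, and let $\phi_{gi1},\phi'_{gi1}$ be the coordinate vectors of group $g$. Then $q\asymp\nu_r$ and $n\delta_e(D_\Theta)^2=\|D_\Theta\|_F^2$.

For the other types we construct mutually orthogonal subspaces, called cells, of a common dimension $q'\asymp n/m$. Their number is at least two and of order $m$. Every linear combination $D$ of the projections onto the cells will satisfy $n\delta_e(D)^2\ge c\|D\|_F^2$.

For type I, the $n/K$ squared eigenvalues of $F_k$ on $\dom_k$ sum to one and are at most $K/(\eta n)$. Those below $K/(2n)$ contribute at most $1/2$. So there are $q'=\lceil\eta n/(4K)\rceil$ eigenvalues of the same sign with square at least $K/(2n)$. Their eigenvectors span cell $k$. Its projection $\Pi_k$ satisfies $\langle F_k,\Pi_k\rangle^2\ge q'^2K/(2n)\ge\eta q'/8$, as required.

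For type II, split each $\dom_k$ into $q'=(b/r)^d$ cubes of side $r$, each identified with $\Z_r^d$. On each small cube the vectors
\[
v_\omega(s)=r^{-d/2}\{\cos(2\pi\omega^\top s/r)+\sin(2\pi\omega^\top s/r)\},\qquad\omega\in\Z_r^d,
\]
are orthonormal. With addition modulo $r$, they satisfy $\sum_sv_\omega(s)v_\omega(s+h)=\cos(2\pi\omega^\top h/r)$. Let $\Omega$ contain one element of each set $\{\omega,-\omega\}$. For $\omega\in\Omega$, the cell $(k,\omega)$ is spanned by the $q'$ copies of $v_\omega$ in $\dom_k$.

Let $D=\sum\xi_{k\omega}\Pi_{k\omega}$. Each residue $\bar h\in\Z_r^d$ has at most $2^d$ representatives $h$ with $\|h\|_\infty<r$. The sum of $\langle F_{kh},D\rangle$ over them is $q'\sum_\omega\xi_{k\omega}\cos(2\pi\omega^\top\bar h/r)$. As functions of $\bar h$, these cosines are orthogonal and have squared norm at least $r^d/2$. Therefore $n\delta_e(D)^2\ge2^{-d-1}q'\sum\xi_{k\omega}^2=2^{-d-1}\|D\|_F^2$.

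In both cases, arrange the cells in $G$ pairs and drop at most one cell. If pair $g$ has orthonormal bases $(v_j)$ and $(v_j')$, put $\phi_{g1j}=(v_j+v_j')/\sqrt2$ and $\phi'_{g1j}=(v_j-v_j')/\sqrt2$. Pair $g$ then contributes to $D_\Theta$ the difference of its two projections, multiplied by the scalar $\Theta_g$.
\end{proof}

Note that $\tr D_\Theta=0$, $\|L_\Theta\|=\|D_\Theta\|=\max_g\|\Theta_g\|$ and $\|D_\Theta\|_F^2=2\|L_\Theta\|_F^2=2q'\sum_g\|\Theta_g\|_F^2$. Let $O_\theta$ be the rotation of $\R^2$ by $\theta$, and put $\Gamma_\theta=O_\theta\diag(1,-1)O_\theta^\top$.

\emph{Step 1: reduction to two priors.} Let $\epsilon$ be a large constant multiple of $\delta$. It is as small as we wish when $\delta\le c$. We shall construct $z_1,z_2$ with
\begin{equation}\label{eq:good}
\delta_e(\Sigma_1-\Sigma_2)\ge c\epsilon,\qquad\|\Sigma_i-I_n\|_F\le C\epsilon\sqrt n\quad(i=1,2),
\end{equation}
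where $c,C$ do not depend on $\epsilon/\delta$. Let $D_*$ be $D_\Theta$ for $\Theta_g=I_q$, so that $\delta_e(D_*)\ge c$. For $i\ge3$ take independent Gaussian fields, independent of $(z_1,z_2)$, with $\Sigma_i=I_n+iC_*\epsilon D_*$. If $C_*$ is large, \eqref{eq:good} implies that all pairs are separated by $c\epsilon\ge\delta$. For small $\epsilon$ these $\Sigma_i$ are positive definite with norm at most $3$.

Consider two priors on such models, indexed by $j=0,1$. Under prior $j$ the mixing matrix is $A_j\Lambda$, where $A_j=\diag(O_{\theta_j},I_{p-2})$ and $\Lambda$ is diagonal with entries in $[1,2]$. Let $\vartheta=|\theta_1-\theta_0|\le\pi/4$. Suppose that each prior gives probability at least $0.9$ to \eqref{eq:good}, and that the two mixture laws of the data are within $0.1$ in total variation. We claim that every estimator then has MDI at least $c\vartheta$ with probability at least $1/4$, for some model satisfying \eqref{eq:good}.

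Indeed, suppose that $J_j\tilde WA_j=I_p+E_j$ with $\|E_j\|_F\le t\le1/2$ for both $j$, where $J_0,J_1$ are as in the definition of the MDI. Then
\[
J_1J_0^{-1}=(I_p+E_1)A_1^\top A_0(I_p+E_0)^{-1}
\]
is within $4t$ of $A_1^\top A_0$ in operator norm. Its first row has only one non-zero entry, so $4t\ge\sin\vartheta$. The two events $\{\MDI(\tilde WA_j)<c\vartheta\}$ are therefore disjoint. One of them has probability at most $0.55$ under the corresponding mixture. Its complement and \eqref{eq:good} then hold together with probability at least $0.35$. The claim follows because conjugation by $\Lambda$ gives $\MDI(\tilde WA_j)\le2\MDI(\tilde WA_j\Lambda)$.

\emph{Step 2: Gaussian priors.} Put $\tau=\epsilon/\sqrt q$. Let the $\Theta_g$ be independent matrices with independent $N(0,1)$ entries, each conditioned on the event $\mathcal A=\{\tau\|\Theta_g\|\le1/2\}$. Before conditioning, $\Pr(\|\Theta_g\|>2\sqrt q+u)\le\exp(-u^2/2)$ \cite[Theorem II.13]{DS}. Thus, for $\epsilon\le1/8$,
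\begin{equation}\label{eq:trunc}
\Pr(\mathcal A^c)\le\exp(-q/(32\epsilon^2))\le1/2 .
\end{equation}
With independent standard Gaussian vectors $\xi_1,\xi_2$, put
\[
z_1=\rho(I_n+\tau L_\Theta)\xi_1,\quad z_2=\rho(I_n-\tau L_\Theta)\xi_2,\quad\rho^{-2}=1+\tau^2\|L_\Theta\|_F^2/n\in[1,5/4].
\]
Given $\Theta$, these fields are independent and Gaussian. Their covariance matrices $\rho^2(I_n\pm\tau D_\Theta+\tau^2L_\Theta L_\Theta^\top)$ are positive definite, with trace $n$ and norm at most $9/4$. We take $\Lambda=\diag(\rho^{-1},\rho^{-1},1,\dots,1)$.

By \eqref{eq:trunc}, conditioning at most doubles the density of $\Theta_g$. So $\E\|\Theta_g\|_F^2\le2q^2$, and the Chernoff bound for the chi-square law gives $\Pr(\|\Theta_g\|_F^2\le uq^2)\le C\sqrt u$. Apply Markov's inequality to $\sum_g\|\Theta_g\|_F^2$ and to the number of $g$ with $\|\Theta_g\|_F^2\le uq^2$, for a small constant $u$. With probability at least $0.9$ we get $\sum_g\|\Theta_g\|_F^2\asymp Gq^2$, that is, $\tau^2\|L_\Theta\|_F^2\asymp n\epsilon^2$. Lemma~\ref{lem:frame} and $\tau\|L_\Theta\|\le1/2$ then give \eqref{eq:good}.

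\emph{Step 3: Fisher information of the mixture.} For the angle $\theta$, the first two observed fields form the $n\times2$ matrix $\Xi+\tau L_\Theta\Xi\Gamma_\theta$, where $\Xi=(\xi_1,\xi_2)O_\theta^\top$ is standard Gaussian. For fixed $g$, collect its coordinates along the $\phi_{gij}$ and the $\phi'_{gij}$ in two $q\times2q'$ matrices $\mathsf X$ and $\mathsf X'$, with rows indexed by $i$. Then
\[
\mathsf X'=\tau\Theta_g\mathsf X\Gamma+\mathsf N,\qquad\Gamma=I_{q'}\otimes\Gamma_\theta,
\]
where $\mathsf X$ and $\mathsf N$ are standard Gaussian and $\mathsf X,\mathsf N,\Theta_g$ are independent. Different $g$ give independent observations. The remaining data are independent of these, with a law free of $\theta$.

A dot denotes the derivative in $\theta$. Both $\Gamma$ and $\dot\Gamma/2$ are orthogonal. If $\Theta_g$ were observed, the score would be $S=\tau\langle\mathsf N,\Theta_g\mathsf X\dot\Gamma\rangle$. The score of the mixture is the conditional mean of $S$ given $\mathcal D=(\mathsf X,\mathsf X')$.

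In this step all expectations refer to the unconditioned Gaussian law of $\Theta_g$. We have $\E S^2=8\epsilon^2qq'$. Since $S$ is a Gaussian polynomial of degree three, $(\E S^4)^{1/2}\le C\E S^2$ \cite[Theorem 5.10]{Jan}. Given $\mathsf X$, the $q$ rows of $\mathsf X'$ are independent and centered Gaussian with covariance matrix
\[
V=I+\tau^2\Gamma\mathsf X^\top\mathsf X\Gamma=(1+\epsilon^2)I+\tau^2\Gamma(\mathsf X^\top\mathsf X-qI)\Gamma\succeq I .
\]
As $\E\|\mathsf X^\top\mathsf X-qI\|_F^2=2qq'(2q'+1)$, the information of the unconditioned mixture is
\[
\mathcal I_0=\E\{\E(S\mid\mathcal D)^2\}=\frac q2\E\tr\{(V^{-1}\dot V)^2\}\le8q\tau^4\E\|\mathsf X^\top\mathsf X-qI\|_F^2\le48\epsilon^4q'^2 .
\]
With $\pi_{\mathcal D}=\Pr(\mathcal A\mid\mathcal D)$, the information under the conditioned prior is
\[
\mathcal I=\Pr(\mathcal A)^{-1}\E\{\E(S1_{\mathcal A}\mid\mathcal D)^2/\pi_{\mathcal D}\}.
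\]
By Cauchy--Schwarz the expression in braces is at most $\E(S^2\mid\mathcal D)$. Hence $\mathcal I\le16\epsilon^2qq'$. On $\{\pi_{\mathcal D}\ge1/2\}$ the expression is also at most $4\E(S\mid\mathcal D)^2+4\E(S^21_{\mathcal A^c}\mid\mathcal D)$. Moreover $\Pr(\pi_{\mathcal D}<1/2)\le2\Pr(\mathcal A^c)$. Cauchy--Schwarz and \eqref{eq:trunc} now give
\[
\mathcal I\le8\mathcal I_0+C(\E S^4)^{1/2}\Pr(\mathcal A^c)^{1/2}\le C\epsilon^4q'^2+C\epsilon^2qq'\exp(-q/(64\epsilon^2))\le C\epsilon^4q'^2 .
\]
Since $Gqq'\asymp n$ and $Gq'^2\asymp n^2/m$, the total information satisfies
\[
G\mathcal I\le C\min\{n\delta^2,n^2\delta^4/m\}
\]
for all $\theta$. The total variation distance between the mixtures at angles $0$ and $\vartheta$ is at most $\frac12\int_0^\vartheta(G\mathcal I)^{1/2}d\theta$. This is below $0.1$ for $\vartheta=c\psi(\sqrt m,\delta)$. Step 1 completes the proof under (G).

\emph{Step 4: uncorrelated fields.} Gaussian models satisfy (M), and
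\[
\psi(m,\delta)\le\psi(\sqrt m,\delta)+\min\{1,m/(n\delta^2)\}.
\]
It thus remains to prove the lower bound $c\min\{1,m/(n\delta^2)\}$. Put $\varrho=\min\{1/2,1/(\epsilon^2q')\}$. For types I and II we have $q'\asymp n/m$, and for type III we have $\varrho=1/2$. In all cases $\varrho\ge c\min\{1,m/(n\delta^2)\}$.

Let $Z_{gi}=\sum_j(\phi_{gij}\phi_{gij}'^\top+\phi'_{gij}\phi_{gij}^\top)$. These matrices have orthogonal ranges, $\|Z_{gi}\|=1$ and $\|Z_{gi}\|_F^2=2q'$. A model is specified by signs $\sigma_{gi}$ and one further sign $\pm$. Draw independent matrices $\Gamma^{gi}$, equal to $\Gamma_0$ with probability $1-\varrho$ and to $\pm\Gamma_{\pi/4}$ with probability $\varrho$. Given them, let the first two observed fields be jointly centered Gaussian with covariance matrix
\[
I_{2n}+\epsilon\sum_{g,i}\sigma_{gi}\Gamma^{gi}\otimes Z_{gi}.
\]
The $\Gamma^{gi}$ are part of the randomness of the field, whereas the $\sigma_{gi}$ are parameters.

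Since $\Gamma_\theta=\cos(2\theta)\Gamma_0+\sin(2\theta)\Gamma_{\pi/4}$, we have $\E\Gamma^{gi}=\varsigma\Gamma_{\pm\theta}$, where $2\theta=\arctan(\varrho/(1-\varrho))$ and $\varsigma\in[2^{-1/2},1]$. Hence the fields $(z_1(s),z_2(s))^\top=O_{\pm\theta}^\top(x_1(s),x_2(s))^\top$ are uncorrelated. Their covariance matrices are $I_n+\epsilon\varsigma D_\Theta$ and $I_n-\epsilon\varsigma D_\Theta$, with $\Theta_g=\diag(\sigma_{g1},\dots,\sigma_{gq})$. So this is an SNSS model with $\Lambda=I_p$, and \eqref{eq:good} holds.

To check (M), take $k,l\le2$ and condition on the $\Gamma^{gi}$. The conditional variance of $z_k^\top Fz_l$ is at most $2(1+\epsilon)^2\|F\|_F^2\le8\|F\|_F^2$. The conditional mean is a constant plus
\[
\epsilon\sum_{g,i}\sigma_{gi}(O_{\pm\theta}^\top\Gamma^{gi}O_{\pm\theta})_{kl}\langle F,Z_{gi}\rangle .
\]
Its variance is at most $4\varrho\epsilon^2\sum\langle F,Z_{gi}\rangle^2\le8\varrho\epsilon^2q'\|F\|_F^2\le8\|F\|_F^2$. Pairs that involve an index $k\ge3$ satisfy the bound in (M) by independence or Gaussianity. Thus (M) holds with $\kappa=3$.

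Finally, let the $\sigma_{gi}$ be independent uniform signs under both priors. The law of $\sigma_{gi}\Gamma^{gi}$ does not depend on the sign $\pm$, so the two mixtures are equal. Their angles differ by $2\theta\in[c\varrho,\pi/4]$, and Step 1 applies. \qed

\subsection*{Proof of Proposition~\ref{prop:free}}

(1) Take the smallest $j\ge0$ with $2^j\ge(4\kappa/\delta)^{1/a}$, or $j=j_0$ if that is smaller. Let $e$ be the scheme with $r=2^j$. The entries of $\Sigma_k-\Sigma_l$ with $\|s-t\|_\infty\ge r$ have Frobenius norm at most $\sqrt n\delta/2$. So $\delta_e(\Sigma_k-\Sigma_l)\ge\delta/2$ for $k\ne l$. Also $\nu_r\le(2r)^d\le C\delta^{-d/a}$ and $\zeta_e\le C\log\log(16/\delta)$. Proposition~\ref{prop:upper} gives the bound $C\min\{1,\zeta_e^2(\nu_r/n)^{1/2}\delta^{-2}\}$, as claimed. If this scheme is used alone, one can take $\zeta_e=1$.

(2) Let $r$ be the largest even integer not above $\min\{N,(c_1/\delta)^{1/a}\}$, for a small constant $c_1$. For small $\delta$ we have $r\ge2$. Disjoint cubes of side $r$ show that the type III scheme with this $r$ is $2^{-d}$-regular and has $m_e\ge nr^d$.

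The Gaussian models obtained in the proof of Proposition~\ref{prop:lower} satisfy $\|\Sigma_i-I_n\|_F\le C\delta\sqrt n$ for all $i$, with $C=C(p,d)$. They also satisfy $\Sigma_i(s,t)=0$ for $\|s-t\|_\infty\ge r$. If $c_1\le1/C$, then $C\delta\le r^{-a}$, and these models lie in $\mathcal M(a,\delta)$. The lower bound of that proposition is at least $c\min\{1,r^{d/2}n^{-1/2}\delta^{-2}\}\ge c\varphi$. \qed

\end{document}
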